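# A sharp Weyl bound for the GMRES plateau in preconditioned Helmholtz problems near resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES stalls on Helmholtz problems with cavities, and it stalls longer near a resonance. We bound the length of this plateau a priori, in terms of the geometry. We consider the Dirichlet problem in a piecewise smooth interior or exterior domain of dimension $d=2,3$, with the exact radiation condition and with periodic rays of measure zero. The preconditioner is the exactly inverted Complex Shifted Laplacian, with a shift $\varepsilon$ proportional to the wavenumber $k$. For most large $k$, any fixed tolerance is reached within
$$\frac{|\mathcal K|}{4(2\pi)^{d-1}}\,\varepsilon k^{d-2}+o(k^{d-1})$$
iterations, where $|\mathcal K|$ is the phase-space volume of the trapped rays. Beyond this threshold the residual is bounded by an explicit curve. Resonances enter the bound only through the product of the small eigenvalues, and deflating an invariant subspace of dimension $o(k^{d-1})$ removes their contribution. For Diophantine rectangles, and for almost every member of a family of open cavities, the worst-case residual follows the curve up to a factor $e^{o(k)}$ for most $k$. For these rectangles we also obtain asymptotic formulas for the worst-case iteration count, both at typical wavenumbers with small tolerance and exponentially close to a resonance.

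## 1 Introduction

Time-harmonic scalar waves are modeled by the Helmholtz equation
$$-\Delta u-k^2u=f.$$
At high frequency its discretizations are large, indefinite and often non-normal. They are commonly solved by GMRES with the Complex Shifted Laplacian (CSL) preconditioner, in which $k^2$ is replaced by $k^2+i\varepsilon$. For star-shaped geometries with an absorbing boundary, Gander, Graham and Spence [11] proved that the number of iterations is bounded when $\varepsilon/k$ is small enough.

The situation changes when the geometry traps rays. Marchand, Galkowski, Spence and Spence [18] asked how the iteration count then depends on $k$. For boundary integral equations they proved upper bounds under assumptions on the eigenvalues, and they explained the influence of the cavity heuristically by a Weyl-type count of quasi-modes. Dolean, Marchand, Modave and Raynaud [4, 5] studied the residual plateaus that appear near resonances. In [4] they use the CSL with $\varepsilon=k$, and they observe that deflation removes the resonant peaks in the iteration count. Their estimates show that an eigenvalue stops hindering convergence once a harmonic Ritz (HR) value approximates it. These estimates involve the HR values and a measure of non-normality, so they do not predict when a plateau ends.

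A priori convergence curves are known for Hermitian and unitary matrices. Beckermann and Kuijlaars [1, 2] derived them from a constrained equilibrium problem, and the same method locates the Ritz values [13, 16]. Laplace eigenvalues have also been used to obtain geometry-dependent bounds in a setting where the spectrum determines the worst case [9]. These arguments do not apply to an open cavity, whose operator is non-normal and has unknown eigenvalues and eigenvectors.

The aim of this paper is to predict the end of the plateau from the ray dynamics. We work with Dirichlet conditions, $d\in\{2,3\}$, the exact radiation condition, the exactly inverted CSL with $\varepsilon=\sigma k$ for a fixed $\sigma>0$, and the $L^2$ norm. The boundary is piecewise smooth and periodic rays have measure zero (Assumption 3.1). Let $\mathcal K$ be the set of trapped positions and directions, and put
$$n_*=\frac{|\mathcal K|}{4(2\pi)^{d-1}}\,\varepsilon k^{d-2},\qquad
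\Phi(t)=\begin{cases}0,&0\le t\le1,\\ t\operatorname{arccosh}t-\sqrt{t^2-1},&t>1.\end{cases}$$
Our contributions are the following.

- If $|\mathcal K|>0$ and $n=O(k^{d-1})$, the worst-case relative residual $\rho_n$ after $n$ iterations satisfies
$$\log\rho_n\le-\big(n_*\Phi(n/n_*)-D\big)_++o(k^{d-1}).\tag{1.1}$$
Here $e^{-D}$ is, to the same accuracy, the modulus of the product of the small eigenvalues. No assumption is made on eigenvalues or eigenvectors.
- We have $D=o(k^{d-1})$ for most $k$, and for all $k$ after deflating an invariant subspace of dimension $o(k^{d-1})$. Then $n_*+o(k^{d-1})$ iterations reach any fixed tolerance. This includes the case $|\mathcal K|=0$.
- For rectangles $\Omega$ with Diophantine squared aspect ratio, (1.1) is an equality. For most $k$, the worst-case iteration count at a tolerance tending subexponentially to zero is asymptotic to $\varepsilon|\Omega|/4$. We also determine the delay caused by an exponentially close resonance.
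- For open sector cavities with almost any angle, (1.1) is an equality for most $k$. Along an explicit sequence of quasi-resonances, the worst-case plateau exceeds $n_*$ by a fixed factor.

Section 2 proves abstract upper and lower bounds for GMRES and describes the HR values. Section 3 derives the hypotheses of the upper bound from the ray dynamics. Sections 4 and 5 prove sharpness for closed and open cavities.

## 2 GMRES

### 2.1 Setting

Let $B$ be a bounded invertible operator on a Hilbert space. The $n$th GMRES residual is $p_n(B)r_0$, where $p_n$ minimizes $\|p(B)r_0\|$ over polynomials of degree at most $n$ with $p(0)=1$. The roots of $p_n$ are the HR values. We write
$$\rho_n=\sup_{\|r_0\|=1}\|p_n(B)r_0\|,\qquad n(\tau)=\min\{n:\rho_n\le\tau\}.$$

Throughout this section $B$ depends on a parameter $k\to\infty$, and $N=N_k\to\infty$ is a scale. We suppose that
$$B=I+iT,\qquad T\text{ is Hilbert–Schmidt},\qquad\|2B-I\|\le1.\tag{2.1}$$
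In particular $\|T\|\le1$.

For a Hilbert–Schmidt operator $K$ with eigenvalues $\kappa_j$, the regularized determinant is $\det_2(I+K)=\prod(1+\kappa_j)e^{-\kappa_j}$. We use the product formula and Carleman's inequality [6, §XI.6], [21, Chapter 9]:
$$\det{}_2\big((I+K)(I+L)\big)=\det{}_2(I+K)\det{}_2(I+L)\,e^{-\operatorname{tr}KL},\tag{2.2}$$
$$|\det{}_2(I+K)|\,\max\big(1,\|(I+K)^{-1}\|\big)\le e^{(1+\|K\|_{\rm HS}^2)/2}.\tag{2.3}$$

Define
$$W(z)=I-(z-i)T,\qquad F(z)=\det{}_2W(z),\qquad R(z)=TW(z)^{-1}.$$
If $T=(X-i)^{-1}$, then $R(z)=(X-z)^{-1}$. The functions $F$ and $FW^{-1}$ are entire. Since
$$2iW(z)=(z+i)I-(z-i)(2B-I),$$
the inverse $W(z)^{-1}$ is bounded uniformly in $k$ on compact subsets of $\mathbb C_+=\{\operatorname{Im}z>0\}$. The zeros $x_j$ of $F$ therefore lie in the closed lower half-plane. They correspond to the eigenvalues $\lambda_j\ne1$ of $B$ through
$$\lambda_j=\lambda(x_j),\qquad\lambda(z)=\frac z{z-i}.$$
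The *resonance defect* is
$$D=-\log|F(0)|=-\log|\det{}_2B|.$$

### 2.2 Upper bound on the residual

**Assumption 2.1.** There is $\theta\ge0$ for which the following hold. We put $n_*=\theta N$.

1. $\|T\|_{\rm HS}^2=O(N)$.
2. $\operatorname{tr}R(z)R(z')=o(N)$ for all $z,z'\in\mathbb C_+$.
3. For every $z\in\mathbb C_+$ and $\eta>0$, there are operators $S=S_k$ with $\|S\|\|S^{-1}\|=O(1)$ and
$$\limsup_{k\to\infty}N^{-1}\|SR(z)S^{-1}\|_{\rm HS}^2\le\frac\theta{\operatorname{Im}z}+\eta.$$

**Lemma 2.2.** *Under Assumption 2.1, $\log|F|=o(N)$ locally uniformly in $\mathbb C_+$. Moreover, locally uniformly in $\mathbb C$,*
$$\log\max\big(|F(z)|,\|F(z)W(z)^{-1}\|\big)\le2n_*\max(-\operatorname{Im}z,0)+o(N).\tag{2.4}$$
*In particular $D\ge-o(N)$.*

*Proof.* We have $F(i)=1$ and $F'/F=-(z-i)\operatorname{tr}R(z)T$. In $\mathbb C_+$ this is locally $O(N)$ and pointwise $o(N)$. Vitali's theorem gives the first assertion, and hence (2.4) in $\mathbb C_+$.

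Let $y=\operatorname{Im}z>0$ and $K=2iyR(z)$. Then $W(\bar z)=(I+K)W(z)$. By (2.2) and item 2,
$$|F(\bar z)|=|\det{}_2(I+K)|\,e^{o(N)}.$$
The determinant is invariant under similarity, so we may apply (2.3) to $SKS^{-1}$. By item 3,
$$\tfrac12\|SKS^{-1}\|_{\rm HS}^2\le2n_*y+2y^2\eta N+o(N).$$
The factor $\|S\|\|S^{-1}\|$ is bounded and $\eta$ is arbitrary. Thus (2.4) holds at $\bar z$.

The left-hand side of (2.4) is subharmonic, and by (2.3) it is locally at most $CN$. By dominated convergence, its excess over $2n_*\max(-\operatorname{Im}z,0)$ is $o(N)$ in $L^1_{\rm loc}$. The sub-mean value inequality on small discs gives the locally uniform bound, including on the real axis. ∎

**Theorem 2.3 (Upper residual estimate).** *Suppose that Assumption 2.1 holds. If $\theta>0$ and $n/n_*\to t<\infty$, then*
$$\log\rho_n\le-\big(n_*\Phi(t)-D\big)_++o(N).$$
*If $\theta\ge0$, $D=o(N)$ and $\log(1/\tau_k)=o(N)$, then $n(\tau_k)\le n_*+o(N)$.*

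*Proof.* Since $\rho_n\le1$ and $D\ge-o(N)$, we may assume $t>1$. Let $b=\sqrt{t^2-1}$. On the plane slit along $\{x\in\mathbb R:|x|\ge b\}$, let $w(z)=\sqrt{b^2-z^2}$ with $\operatorname{Re}w>0$, and put
$$h(z)=\Big(\frac{t+w(z)}{z-i}\Big)^ne^{-n_*(w(z)+iz)}.$$
The only pole of $h$ is at $i$, and it has order $n$. At the origin,
$$|h(0)|=(t+b)^ne^{-n_*b}=e^{n_*\Phi(t)+o(N)}.$$

On both sides of the slits, $w$ is imaginary and $|t+w|^2=1+x^2$. Hence $|h|=1$ there. For every $z$,
$$2(\operatorname{Re}w)^2=|b^2-z^2|+\operatorname{Re}(b^2-z^2)\ge2(\operatorname{Im}z)^2.$$
On the circle $|z|=M$ it follows that
$$|h(z)|\,e^{2n_*\max(-\operatorname{Im}z,0)}\le\Big(\frac{M+t+b}{M-1}\Big)^n.$$

Let $\Gamma$ be the boundary of the slit disc of radius $M$, and let $g=hF$. Given $\eta>0$, Lemma 2.2 allows us to fix $M$ so that $|g|$ and $\|gR\|$ are at most $e^{\eta N}$ on $\Gamma$ for large $k$.

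Let $\sum_{j=1}^ng_j(z-i)^{-j}$ be the principal part of $g$ at $i$, and set
$$q(\lambda)=\sum_{j=1}^ng_j\big(i(1-\lambda)\big)^j,\qquad\text{so that}\qquad q(B)=\sum_{j=1}^ng_jT^j.$$
Near $i$ we have $R(z)=\sum_{m\ge0}(z-i)^mT^{m+1}$ and $-1/z=\sum_{m\ge0}(z-i)^mi^{m+1}$. Since $FR$ is entire, the residue theorem gives
$$\frac1{2\pi i}\oint_\Gamma g(z)R(z)\,dz=q(B),\qquad\frac1{2\pi i}\oint_\Gamma g(z)\frac{dz}z=g(0)-q(0).$$
Therefore
$$\|q(B)\|\le Ce^{\eta N},\qquad|q(0)|\ge e^{n_*\Phi(t)-D+o(N)}-Ce^{\eta N}.$$
If $n_*\Phi(t)-D\ge2\eta N$, use the polynomial $q/q(0)$. Otherwise use $\rho_n\le1$. Letting $\eta\to0$ proves the first assertion.

For the second, note that Assumption 2.1 remains true with any $\theta'>\theta$. Apply the first assertion with $\theta'$ and $t>1$, and let $\theta'\downarrow\theta$ and $t\downarrow1$. ∎

**Interpretation.** Multiplication by $F$ cancels all the poles of the resolvent, so the contour can run through the spectrum. This is why eigenvalue condition numbers do not appear. The use of entire and meromorphic functions to study superlinear convergence goes back to Nevanlinna [19]. The specific choice of $h$ is what makes the bound attainable, as Section 2.4 shows.

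### 2.3 Small eigenvalues and deflation

**Lemma 2.4.** *Under Assumption 2.1, if $\delta_k\to0$ slowly enough, then*
$$\#\{j:|x_j|<\delta_k\}=o(N),\qquad D=\sum_{|x_j|<\delta_k}\log\frac1{|\lambda_j|}+o(N).$$

*Proof.* Fix $\delta<1/2$. Jensen's formula in the disc $|z-i\delta|<4\delta$, together with Lemma 2.2, shows that $F$ has at most $C\delta N+o(N)$ zeros in $|z|<\delta$.

Let $\langle\cdot\rangle$ denote the mean over $|z|=\delta$. Lemma 2.2 gives $\langle\log^+|F|\rangle\le C\delta N+o(N)$. The Poisson inequality at $i\delta/2$ gives
$$o(N)=\log|F(i\delta/2)|\le3\langle\log^+|F|\rangle-\tfrac13\langle\log^-|F|\rangle.$$
Hence $|\langle\log|F|\rangle|\le C\delta N+o(N)$. Jensen's formula at the origin reads
$$\sum_{|x_j|<\delta}\log\frac\delta{|x_j|}=D+\langle\log|F|\rangle.$$
So $D$ differs from $\sum_{|x_j|<\delta}\log(1/|\lambda_j|)$ by at most $C\delta\log(1/\delta)N+o(N)$. Now let $\delta\to0$ slowly. ∎

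Let $Z$ be the sum of the generalized eigenspaces with $|x_j|<\delta_k$. Since $BZ=Z$, the deflation projector used in [4], with both deflation spaces equal to $Z$, is the orthogonal projector $\Pi$ onto $Z^\perp$. Deflated GMRES is then GMRES for $\Pi B$ on $Z^\perp$.

**Proposition 2.5.** *Suppose that Assumption 2.1 holds.*

*(a) If $B'=I+iT'$ satisfies (2.1) and $\|T'-T\|_{\rm HS}=o(\sqrt N)$, then $B'$ satisfies Assumption 2.1 with the same $\theta$.*

*(b) The conclusions of Theorem 2.3 hold for deflated GMRES with $D$ replaced by $0$.*

*Proof.* Part (a) follows from the identity $R'(z)-R(z)=W'(z)^{-1}(T'-T)W(z)^{-1}$, where primes refer to $B'$.

For (b), take $T'=\Pi T\Pi$. Then $2B'-I=(I-\Pi)+\Pi(2B-I)\Pi$ is a contraction. The difference $T'-T$ has norm at most $2$ and rank $o(N)$, so (a) applies. The operator $T$ is block triangular on $Z\oplus Z^\perp$, whence
$$\det{}_2B=\det{}_2B'\prod_{|x_j|<\delta_k}\lambda_je^{1-\lambda_j}.$$
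By Lemma 2.4, the defect of $B'$ is $o(N)$. Finally, $B'=\Pi B$ on $Z^\perp$. ∎

### 2.4 Lower bound and harmonic Ritz values

GMRES does not see the multiplicity of a semisimple eigenvalue. A lower bound therefore requires distinct eigenvalues.

**Assumption 2.6.** For some $\theta>0$, with $n_*=\theta N$, there is a set $\Xi=\Xi_k$ of distinct zeros of $F$ with the following properties.

1. The measures $n_*^{-1}\sum_{x\in\Xi}\delta_x$ converge vaguely in $\mathbb C$ to the measure $dx/\pi$ on $\mathbb R$.
2. Within each bounded set, the points of $\Xi$ are at least $N^{-C}$ apart, and a disc of radius $r$ contains at most $CrN+o(N/\log N)$ of them.

Item 2 implies that, uniformly for bounded $x\in\Xi$,
$$\sum_{x'\in\Xi,\ 0<|x'-x|<\delta}\log\frac1{|x'-x|}\le C\delta\log(e/\delta)N+o(N).\tag{2.5}$$

The map $\lambda$ sends $\mathbb R\cup\{\infty\}$ onto the circle $\mathcal C=\{|\lambda-\frac12|=\frac12\}$. For $t>1$ and $b=\sqrt{t^2-1}$, define
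$$m_t(x)=\frac1\pi\Big(1-\frac{|x|\sqrt{(x^2-b^2)_+}}{1+x^2}\Big)\in\Big(0,\frac1\pi\Big].$$
Let $\mu_t$ be the image of $m_t\,dx$ on $\mathcal C$, and let $V_t(\lambda)=\int\log|\lambda-\lambda'|\,d\mu_t(\lambda')$. This measure has a bounded density with respect to arc length, so $V_t$ is continuous.

**Lemma 2.7.** *The mass of $\mu_t$ is $t$. On $\mathcal C$ we have $V_t(0)-V_t\le\Phi(t)$, with strict inequality at $\lambda(x)$ for $|x|<b$.*

*Proof.* With $w$ as above, put
$$u(z)=|\operatorname{Im}z|-\operatorname{Re}w+t\log|t+w|.$$
This function is continuous, symmetric about $\mathbb R$ and harmonic off $\mathbb R$. It equals $t\log|z|+o(1)$ at infinity. Its upward normal derivative on $\mathbb R$ is $1$ for $|x|<b$. For $|x|>b$, with $v=\sqrt{x^2-b^2}$, the derivative is
$$1-\frac{|x|}v\Big(1-\frac{t^2}{t^2+v^2}\Big)=\pi m_t(x).$$
Hence $u(z)=\int\log|z-x|\,m_t(x)\,dx$, and the mass is $t$.

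Since $|\lambda(x)-\lambda(x')|=|x-x'|/(|x-i||x'-i|)$, we obtain
$$V_t(\lambda(x))+u(i)=u(x)-t\log|x-i|.$$
The right-hand side vanishes for real $|x|\ge b$. For $|x|<b$ it equals $t\operatorname{artanh}(w/t)-w>0$, and at $x=0$ this is $\Phi(t)$. ∎

**Theorem 2.8 (Lower residual estimate).** *Suppose that Assumption 2.6 holds, and let $D_0=\log^+(1/\min_j|x_j|)$. If $n/n_*\to t<\infty$, then*
$$\rho_n\ge\frac{1-o(1)}{1+\exp\big(n_*\Phi(t)-D_0+o(N)\big)}.$$

*Proof.* Fix $s>\max(t,1)$ and $\eta>0$. Let $V$ be the potential of the part of $\mu_s$ that comes from $|x|\le M$. The circle $\mathcal C$ has diameter $1$, so $V\ge V_s$ on $\mathcal C$. For large $M$, this part has mass greater than $t$, and
$$V(0)-V\le\Phi(s)+\eta\quad\text{on }\mathcal C.$$

Since $m_s\le1/\pi$, we can select nodes $x_0,\dots,x_m\in\Xi$ whose counting measure, divided by $n_*$, tends to $m_s1_{[-M,M]}dx$. We can also require their distances to $[-M,M]$ to tend to zero. Then $n\le m=O(N)$.

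Let $x_0$ be the node nearest to the origin. If $F$ has a zero of modulus at most $N^{-C}/4$, with $C$ as in item 2, replace $x_0$ by a zero of smallest modulus. In either case, for some $C'$ and all $j\ge1$,
$$|\lambda_0|\le N^{C'}e^{-D_0},\qquad|\lambda_j-\lambda_0|\ge N^{-C'}.$$

Let $\ell_j$ be the Lagrange polynomials of $\lambda_0,\dots,\lambda_m$. For $j\ge1$,
$$|\ell_j(0)|=\frac{|\lambda_0|}{|\lambda_j-\lambda_0|}\prod_{l\ne0,j}\frac{|\lambda_l|}{|\lambda_j-\lambda_l|}\le\exp\big(n_*(V(0)-V(\lambda_j))-D_0+o(N)\big).\tag{2.6}$$
Here the numerators are bounded above by weak convergence applied to truncated logarithms. The denominators are bounded below by weak convergence and (2.5). Consequently
$$\Sigma:=\sum_{j\ge1}|\ell_j(0)|\le\exp\big(n_*(\Phi(s)+\eta)-D_0+o(N)\big).$$
Since $\sum_j\ell_j=1$, we also have $|\ell_0(0)|\le1+\Sigma$.

Let $v_j$ be unit vectors with $B^*v_j=\bar\lambda_jv_j$. Choose $\xi$ uniformly on the unit sphere of their span. The planar density of $\langle\xi,v_j\rangle$ is at most $m/\pi$, so
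$$\mathbb P\big(|\langle v_0+\xi/N,v_j\rangle|<N^{-3}\big)\le mN^{-4}.$$
By a union bound, there is a unit vector $r_0$ with $|\langle r_0,v_0\rangle|\to1$ and $|\langle r_0,v_j\rangle|\ge N^{-3}/2$ for all $j$. Its GMRES polynomial satisfies $|p_n(\lambda_j)||\langle r_0,v_j\rangle|\le\rho_n$. Hence
$$1=\sum_jp_n(\lambda_j)\ell_j(0)\le\rho_n\big((1+o(1))(1+\Sigma)+2N^3\Sigma\big).$$
Let $\eta\to0$ and $s\downarrow\max(t,1)$. ∎

**Proposition 2.9 (Distribution of the HR values).** *Suppose that Assumptions 2.1 and 2.6 hold with the same $\theta$, that $D=o(N)$, and that $n/n_*\to t>1$. Let $r_0$ be a unit vector with $|\langle r_0,v_j\rangle|\ge e^{-o(N)}$, uniformly for $x_j\in\Xi$ in bounded sets, where $v_j$ is a unit left eigenvector for $\lambda_j$. Then the counting measure of the HR values, divided by $n_*$, converges to $\mu_t$.*

*Proof.* Choose nodes in $\Xi$ as above, without the replacement of $x_0$, and let $s\downarrow t$ and $M\to\infty$ slowly with $k$. Put $P(\lambda)=\prod_j(1-\lambda/\lambda_j)$. By (2.5) and Lemma 2.4, $n_*^{-1}\log|P|\to V_t-V_t(0)$ in $L^1_{\rm loc}$. Lagrange interpolation gives
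$$\frac{p_n(\lambda)}{P(\lambda)}=\sum_j\frac{c_j}{1-\lambda/\lambda_j},\qquad c_j=p_n(\lambda_j)\ell_j(0),\qquad\sum_jc_j=1.$$
Theorem 2.3 gives $|p_n(\lambda_j)|\le e^{-n_*\Phi(t)+o(N)}$. Estimating $\ell_j(0)$ as in (2.6) and using Lemma 2.7, we find $|c_j|\le e^{o(N)}$ for all $j$, and $|c_j|\le e^{-cN}$ when $|x_j|\le b/2$.

Let $\psi$ be the part of the sum with $|x_j|>b/2$. Its poles accumulate only on a proper arc of $\mathcal C$ that avoids $0$. On the connected complement of this arc, $\log|\psi|\le o(N)$ locally uniformly, and $\psi(0)\to1$. Compactness of subharmonic functions and the maximum principle give $N^{-1}\log|\psi|\to0$ in $L^1_{\rm loc}$ there.

The omitted terms are exponentially small off $\mathcal C$. So $n_*^{-1}\log|p_n|\to V_t-V_t(0)$ locally in measure. These functions are subharmonic and locally bounded above, so they converge in $L^1_{\rm loc}$. Taking Laplacians completes the proof. ∎

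**Interpretation.** At iteration $tn_*$, the HR values have the same limiting density as the points of $\Xi$ in the window $|x|<\sqrt{t^2-1}$, and a smaller density outside it. This window starts to open at $n=n_*$. The measure $\mu_t$ solves a constrained equilibrium problem of the kind used in [1, 13, 16], and Theorem 2.8 is an analogue of the sharpness result in [2]. It is the matching upper bound, Theorem 2.3, that needs a different method when $B$ is non-normal.

## 3 Helmholtz problem and preconditioning

### 3.1 Boundary value problem

Let $\mathcal E\subset\mathbb R^d$, $d\in\{2,3\}$, be a connected Lipschitz domain, bounded or exterior. Let $\mathbb B$ be an open ball centered at the origin that contains $\partial\mathcal E$. Put $\Omega=\mathcal E\cap\mathbb B$ and $\chi=1_\Omega$. Let $A=A_k$ be the operator on $L^2(\Omega)$ associated with the form
$$\int_\Omega(\nabla u\cdot\nabla\bar v-k^2u\bar v)-\langle\Lambda_ku,v\rangle_{\partial\mathbb B}$$
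on $\{u\in H^1(\Omega):u=0\text{ on }\partial\mathcal E\}$. Here $\Lambda_k$ is the outgoing Dirichlet-to-Neumann map, which satisfies $\operatorname{Re}\Lambda_k\le0\le\operatorname{Im}\Lambda_k$. If $\mathcal E$ is bounded, the boundary term is absent and we assume that $k^2$ is not an eigenvalue.

With $\varepsilon=\sigma k$, the preconditioned operator is
$$B=A(A-i\varepsilon)^{-1}=I+iT,\qquad T=(X-i)^{-1},\qquad X=A/\varepsilon.$$
Since $\operatorname{Im}\langle Xu,u\rangle\le0$, we have $\|2B-I\|\le1$, and $\|R(z)\|\le1/\operatorname{Im}z$ in $\mathbb C_+$. For $d\le3$ the embedding $H^1(\Omega)\to L^2(\Omega)$ belongs to the Schatten class of order $4$, so $T$ is Hilbert–Schmidt. Thus (2.1) holds.

Let $\varphi_t$ be the billiard flow in $\mathcal E$, run at speed $2/\sigma$. We equip $S\Omega=\Omega\times\mathbb S^{d-1}$ with the product of Lebesgue and surface measure. Let $\ell(\omega)$ be the time at which the ray from $\omega\in S\Omega$ leaves $\mathbb B$. A ray that leaves never returns. We set
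$$\mathcal K=\{\omega\in S\Omega:\ell(\omega)=\infty\},\qquad N=\frac{\varepsilon k^{d-2}}{4(2\pi)^{d-1}},\qquad n_*=|\mathcal K|N.$$

**Assumption 3.1.**

1. The boundary is smooth outside a compact set of corners and edges. Let $\varrho(y)$ be the minimum of $1$ and the distance from $y$ to this set. Then $1/\varrho$ is locally integrable. Moreover, for some $c>0$ and every $y\in\mathcal E\cap2\mathbb B$, the domain $\mathcal E$ coincides, within distance $c\varrho(y)$ of $y$, with one of finitely many fixed smooth bounded domains.
2. Almost every ray is defined for all times, has locally finitely many reflections, all of them transversal and at smooth points, and is not periodic.

Item 1 covers smooth domains, polyhedra and curvilinear polygons without cusps. Item 2 is the usual hypothesis of the two-term Weyl law [20]. Its non-periodicity condition is automatic when $|\mathcal K|=0$.

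### 3.2 Convergence result

**Theorem 3.2 (Weyl bound for GMRES).** *Under Assumption 3.1, the following hold as $k\to\infty$.*

*(a) If $|\mathcal K|>0$ and $n/n_*\to t<\infty$, then*
$$\log\rho_n\le-\big(n_*\Phi(t)-D\big)_++o(k^{d-1}).$$
*The defect $D$ is given by the small eigenvalues as in Lemma 2.4.*

*(b) There is a set $\mathcal X$ with $|\mathcal X\cap[K,K+1]|\to0$ as $K\to\infty$, such that $D=o(k^{d-1})$ for $k\notin\mathcal X$. For these $k$, and for $\log(1/\tau_k)=o(k^{d-1})$,*
$$n(\tau_k)\le\frac{|\mathcal K|}{4(2\pi)^{d-1}}\,\varepsilon k^{d-2}+o(k^{d-1}).\tag{3.1}$$

*(c) After deflation of the invariant subspace $Z$ of Section 2.3, whose dimension is $o(k^{d-1})$, part (a) holds with $D=0$, and (3.1) holds without an exceptional set.*

**Interpretation.** The operator $2B-I$ is, up to sign, a Crank–Nicolson step of length $2/\varepsilon$ for $i\partial_tu=Au$. The time $2n_*/\varepsilon$ equals $2\pi$ times the Weyl density of trapped states. This is the Heisenberg time, after which neighboring trapped modes can be distinguished. The threshold does not depend on the truncation ball, and escaping rays do not contribute to it. For the open rectangular cavity of [4] with Dirichlet conditions, almost every ray escapes, so the bound (3.1) is $o(k)$.

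The proof occupies the next two subsections.

### 3.3 Traces and trapped rays

Let $H$ be the self-adjoint Dirichlet Laplacian on $L^2(\mathcal E)$. Put
$$X_H=(H-k^2)/\varepsilon,\qquad U(t)=e^{-itX_H},\qquad G(z)=\chi(X_H-z)^{-1}\chi.$$
We write $\operatorname{Op}$ for semiclassical quantization with parameter $1/k$. Symbols in $C_c^\infty(T^*\Omega)$ are quantized with kernels compactly supported in $\Omega\times\Omega$. Functions of position act by multiplication.

**Lemma 3.3.** *Let $|f(x)|\le C_0\min(\eta,1/|x|)$ with $\eta\le1$. For measurable $Y\subset\mathcal E\cap2\mathbb B$,*
$$\limsup_kN^{-1}\|f(X_H)1_Y\|_{\rm HS}^2\le C\eta\int_Y\frac{dy}{\varrho(y)}.\tag{3.2}$$
*If $b\in C_c^\infty(\Omega)+C_c^\infty(T^*\Omega)$ has spatial support in a compact set $Y\subset\Omega$, then*
$$\limsup_kN^{-1}\|f(X_H)\operatorname{Op}(b)\|_{\rm HS}^2\le C_Y\int_{S\Omega}|b|^2.\tag{3.3}$$

*Proof.* Let $e_\mu(y)$ be the diagonal of the kernel of $1_{[\mu,\mu+1]}(\sqrt H)$. For a smooth bounded domain, $e_\mu(y)\le C(1+\mu)^{d-1}$ uniformly up to the boundary [23].

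Choose an even Schwartz function $g\ge0$ with $g\ge1$ on $[-1,1]$ and $\operatorname{supp}\hat g\subset(-c,c)$. For $\varrho=\varrho(y)$, the operator
$$g\big(\varrho(\sqrt H-\mu)\big)+g\big(\varrho(\sqrt H+\mu)\big)\tag{3.4}$$
dominates the spectral projector. It is a superposition of the operators $\cos(t\sqrt H)$ with $|t|<c\varrho$. By finite speed of propagation, its kernel at $(y,y)$ is the same as for one of the smooth comparison domains. Thus $e_\mu(y)\le C\varrho^{-1}(\mu+1/\varrho)^{d-1}$.

Domination by the free heat kernel also gives $e_\mu(y)\le C(1+\mu)^d$. We use the first bound if $\varrho\ge1/(1+\mu)$ and the second otherwise. This yields
$$e_\mu(y)\le C(1+\mu)^{d-1}/\varrho(y).$$
Estimate (3.2) follows because, for $d\le3$,
$$\sum_{m\ge0}(1+m)^{d-1}\sup_{\mu\in[m,m+1]}\Big|f\Big(\frac{\mu^2-k^2}\varepsilon\Big)\Big|^2\le C(\eta k^{d-1}+k^{d-2}).$$

For (3.3), fix $\varrho$ in (3.4) so small that the operator agrees with its free counterpart near $Y$. For $\mu=k+O(1)$, the Fourier transform then gives
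$$\|1_{[\mu,\mu+1]}(\sqrt H)\operatorname{Op}(b)\|_{\rm HS}^2\le C_YN\Big(\int_{S\Omega}|b|^2+o(1)\Big).$$
Sum these bounds, with weights $\sup|f|^2$, over the windows with $|x|\le M$. By (3.2) the other windows contribute $O(N/M)$. Let $M\to\infty$. ∎

**Lemma 3.4.** *For $a,b\in\mathbb C+C_c^\infty(T^*\Omega)$ and $z,z'\in\mathbb C_+$, we have $\operatorname{tr}G(z)G(z')=o(N)$ and*
$$\frac1N\|\operatorname{Op}(a)G(z)\operatorname{Op}(b)\|_{\rm HS}^2\to2\int_{S\Omega}\int_0^{\ell(\omega)}e^{-2t\operatorname{Im}z}|a(\varphi_t\omega)b(\omega)|^2\,dt\,d\omega.\tag{3.5}$$

*Proof.* We make three successive approximations. By Lemma 3.3, each causes an arbitrarily small error in $\limsup N^{-1/2}\|\cdot\|_{\rm HS}$.

First, replace $\chi$ by a function in $C_c^\infty(\Omega)$.

Second, in $(x-z)^{-1}=\int_0^\infty ie^{izt}e^{-itx}dt$, replace $ie^{izt}$ by a function $\phi\in C_c^\infty(0,L)$. We can do so with an error at most $\eta$ in $L^1\cap L^2$ and with bounded total variation. The resulting function $f(x)$ differs from $(x-z)^{-1}$ by at most $C\min(\eta,1/|x|)$.

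Third, cut off the symbols, including the factors that replace $\chi$, to compact subsets of the following open set $\mathcal U\subset T^*\Omega$. It consists of the points whose ray has only finitely many transversal smooth reflections for $|t|\le2L$, and no period in $(0,2L]$. By Assumption 3.1, $\mathcal U$ has full measure in $S\Omega$.

We now use the parametrix along transversally reflected rays; see [7, Lemma A.1] and [20, 26]. Its construction is local along these rays, so it applies to exterior domains as well. Let $Q$ be a pseudodifferential operator compactly microsupported in $\mathcal U$, with principal symbol $q$, and let $|t|\le2L$. Modulo $O(k^{-\infty})$, the operator $U(t)Q$ is, in the interior, a Fourier integral operator associated with $\varphi_t$. Also, $U(t)^*\operatorname{Op}(a)U(t)Q$ is pseudodifferential with principal symbol $(a\circ\varphi_t)q$.

Since $\varphi_t$ has no fixed point in $\mathcal U$ for $0<|t|\le2L$, we have $\operatorname{tr}U(t)Q=O(k^{-\infty})$ for $t$ away from $0$. Near $t=0$ we can use the free propagator. For $\psi\in C_c^\infty(-2L,2L)$ this gives
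$$\begin{aligned}\int\psi(t)\operatorname{tr}[U(t)Q]\,dt&=\Big(\frac k{2\pi}\Big)^d\iint\hat\psi\Big(\frac{k^2(|\xi|^2-1)}\varepsilon\Big)q\,dy\,d\xi+o(N)\\&=2N\psi(0)\int_{S\Omega}q+o(N).\end{aligned}\tag{3.6}$$

Put $Q_t=U(t)^*\operatorname{Op}(a)^*\operatorname{Op}(a)U(t)\operatorname{Op}(b)\operatorname{Op}(b)^*$. Then
$$\|\operatorname{Op}(a)f(X_H)\operatorname{Op}(b)\|_{\rm HS}^2=\iint\phi(t)\overline{\phi(s)}\operatorname{tr}[U(t-s)Q_t]\,ds\,dt.$$
By (3.6) in the variable $s$, this equals
$$2N\int|\phi(t)|^2\int_{S\Omega}|a\circ\varphi_t|^2|b|^2\,d\omega\,dt+o(N).$$
The flow preserves the measure, so we can undo the approximations in this integral and obtain (3.5).

The same approximations reduce $\operatorname{tr}G(z)G(z')$ to an integral of
$$\operatorname{tr}[U(t)QU(s)Q]=\operatorname{tr}[U(t+s)\,U(s)^*QU(s)Q]$$
over a compact subset of $(0,L)^2$. This trace is $O(k^{-\infty})$, because $t+s$ stays away from $0$. ∎

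The next lemma transfers these formulas to the non-self-adjoint operator $X$.

**Lemma 3.5.** *For $z\in\mathbb C_+$, $\|R(z)-G(z)\|_{\rm HS}=o(\sqrt N)$.*

*Proof.* The two operators are equal if $\mathcal E$ is bounded. Otherwise let $f,g\in L^2(\Omega)$. Let $u$ be the outgoing extension of $R(z)f$ to $\mathcal E$, and let $v=(X_H-\bar z)^{-1}g$. Then $(X_H-z)u=f-z(1-\chi)u$, and $v$ decays exponentially. Green's formula gives
$$\langle(R(z)-G(z))f,g\rangle=-z\int_{\mathbb R^d\setminus\mathbb B}u\bar v.$$

Let $R_0(z)$ be the resolvent of $(-\Delta-k^2)/\varepsilon$ on $\mathbb R^d$, taken outgoing at $z=0$. Choose a smooth function $\beta$ that vanishes near the obstacle and equals $1$ outside a compact subset of $\mathbb B$. Applying the free differential operators to $\beta u$ and $\beta v$, we can write
$$\beta u=R_0(0)Q_1f,\qquad\beta v=R_0(\bar z)Q_2g,$$
with sources $Q_1f$ and $Q_2g$ supported in $\overline{\mathbb B}$. The energy identity gives $\|u\|_{L^2(\Omega)}+k^{-1}\|\nabla u\|_{L^2(\Omega)}\le C\|f\|$, and likewise for $v$. So $Q_1$ and $Q_2$ are bounded on $L^2$ uniformly in $k$. It remains to prove that
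$$\|1_{\mathbb B}R_0(z)1_{\mathbb R^d\setminus\mathbb B}R_0(0)1_{\mathbb B}\|_{\rm HS}=o(\sqrt N).$$

Split the middle factor into a part supported in a shell of width $2\delta$ around $\mathbb B$, and a smooth part supported at distance at least $\delta$ from $\mathbb B$. The shell contributes $O(\sqrt{\delta N})$. Indeed, Plancherel's theorem gives $\|R_0(z)1_{\rm shell}\|_{\rm HS}^2\le C\delta N$, and the free resolvent estimate gives $\|1_{2\mathbb B}R_0(0)1_{\mathbb B}\|\le C$.

The kernel of the smooth part is
$$\int e^{ik(|x-w|+|w-y|)}\,a_k(x,w,y)\,dw,\qquad x,y\in\mathbb B,$$
where every $w$-derivative of $a_k$ is $O(k^{d-1}e^{-c|w|})$. The radial derivative of the phase in $w$ is at least $c_\delta>0$. Integration by parts shows that the kernel is $O(k^{-\infty})$. Let $\delta\to0$. ∎

**Proposition 3.6.** *The operator $B$ satisfies Assumption 2.1 with $\theta=|\mathcal K|$.*

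*Proof.* Items 1 and 2 follow from Lemmas 3.4 and 3.5. For item 3 we conjugate by an escape function, a device from resonance counting [22].

Fix $\gamma,L>0$ and put $s_0=\exp(\gamma\min(\ell,L))$ on $S\Omega$. For $0\le t<\ell(\omega)$, the ratio $s_0(\varphi_t\omega)/s_0(\omega)$ is at most $1$. It equals $e^{-\gamma t}$ if $\ell(\omega)\le L$. With $a=s_0$ and $b=1/s_0$, the right-hand side of (3.5) is therefore at most
$$\frac{|\{\ell>L\}|}{\operatorname{Im}z}+\frac{|S\Omega|}{\operatorname{Im}z+\gamma}.$$
For large $L$ and $\gamma$, this is less than $|\mathcal K|/\operatorname{Im}z+\eta$.

Approximate $s_0$ almost everywhere on $S\Omega$ by symbols $s\in1+C_c^\infty(T^*\Omega)$ with $1\le s\le e^{\gamma L}$. By dominated convergence and invariance of the measure, the strict inequality persists for some such $s$. Take $S=\operatorname{Op}(s)$. Then $S^{-1}=\operatorname{Op}(1/s)+O(1/k)$ in norm, and Lemmas 3.4 and 3.5 give item 3. ∎

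### 3.4 The defect at most wavenumbers

The resolvent is polynomially bounded at most wavenumbers [17]. Here we need to control the product of all the small eigenvalues, which that bound does not do.

**Proposition 3.7.** *As $K\to\infty$, $\int_K^{K+1}|D(k)|\,dk=o(K^{d-1})$.*

*Proof.* Let $\mathcal T\subset\mathbb C_+$ be the triangle with base $[-1,2]$ and base angles $\pi/4$. In this proof $N$, $R$ and $G$ refer to the wavenumber $K$. For $\kappa=K+\zeta$ with $\zeta\in\overline{\mathcal T}\setminus\mathbb R$, put
$$\mathcal G=\sigma\kappa\,\chi(H-\kappa^2)^{-1}\chi,\qquad\mathcal B_s=(I-is\mathcal G)^{-1},\qquad v_K(\zeta)=N^{-1}\log|\det{}_2\mathcal B_1|.$$
The identity $2\kappa/(\mu^2-\kappa^2)=(\mu-\kappa)^{-1}-(\mu+\kappa)^{-1}$ shows that $\operatorname{Im}\mathcal G\ge0$. Hence $\|\mathcal B_s\|\le1$ for $s\ge0$.

We also have $\mathcal B_1=I+i\sigma\kappa(A_\kappa-i\sigma\kappa)^{-1}$. The map $\Lambda_\kappa$ is holomorphic near the positive axis, and the shifted problem is invertible there. So $v_K$ extends subharmonically to a neighborhood of $\overline{\mathcal T}$. On the base, Lemma 2.2 gives, uniformly,
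$$v_K(\zeta)=-D(K+\zeta)/N\le o(1).$$

Off the base, $\mathcal G=(\kappa/K)G(z_K)$ with $z_K=(\kappa^2-K^2)/(\sigma K)\to z=2\zeta/\sigma$. By (2.3) and Lemma 3.3,
$$v_K(\zeta)\le\frac{1+\|\mathcal G\|_{\rm HS}^2}{2N}\le\frac C{(\operatorname{Im}\zeta)^2}.\tag{3.7}$$
For fixed $\zeta$ off the base, Lemma 3.5 gives $\|\mathcal G-R(z)\|_{\rm HS}=o(\sqrt N)$. Since $R(z)(I-isR(z))^{-1}=R(z+is)$, it follows that
$$\frac d{ds}\log\det{}_2\mathcal B_s=s\operatorname{tr}(\mathcal G\mathcal B_s)^2=s\operatorname{tr}R(z+is)^2+o(N)=o(N),$$
uniformly for $0\le s\le1$. Thus $v_K(\zeta)\to0$.

Apply the sub-mean value inequality with the harmonic measure of $\mathcal T$ at a fixed interior point. Near the ends of the base, its density vanishes like the cube of the distance. So the bound (3.7) is integrable on the two upper sides, and Fatou's lemma shows that these sides contribute at most $o(1)$.

The integral of $v_K$ over the base is therefore at least $-o(1)$. Since $v_K\le o(1)$ there, the integral of $|v_K|$ over the base tends to zero. The density of the harmonic measure is bounded below on $[0,1]$, which proves the claim. ∎

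*Proof of Theorem 3.2.* By Proposition 3.6, the results of Sections 2.2 and 2.3 apply. They give (a) and (c). For (b), take $\mathcal X=\{k:|D(k)|>\eta_kk^{d-1}\}$ with $\eta_k\to0$ slowly, and use Proposition 3.7, Markov's inequality and Theorem 2.3. ∎

**Remark 3.8 (Discretization).** Let $T_h$ be a conforming Galerkin approximation of $T$. On the finite element space, $I+iT_h$ is represented by $\mathbf A_\varepsilon^{-1}\mathbf A$ with the mass-matrix inner product, and it satisfies (2.1). By Proposition 2.5(a), parts (a) and (c) of Theorem 3.2 hold for this matrix, with its own defect, whenever $\|T_h-T\|_{\rm HS}=o(\sqrt N)$. This condition involves only the damped problem. It holds on sufficiently fine meshes, because $T_h\to T$ in Hilbert–Schmidt norm for fixed $k$.

## 4 Sharpness: a cavity problem with resonances

Let $\Omega$ be a rectangle whose squared aspect ratio $\alpha$ is Diophantine. This means that $|\alpha-p/q|\ge cq^{-C}$ for all fractions $p/q$, which holds for almost every $\alpha$. Assumption 3.1 is satisfied and almost every ray is trapped, so
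$$n_*=\frac{\varepsilon|\Omega|}4,\qquad D_0=\log^+\frac\varepsilon{\operatorname{dist}(k^2,\operatorname{spec}H)}.$$

**Theorem 4.1.** *For such a rectangle, the following hold as $k\to\infty$.*

*(a) If $n/n_*\to t<\infty$, then $\log\rho_n=-(n_*\Phi(t)-D_0)_++o(k)$.*

*(b) If $D_0/n_*\to\gamma\in(0,\infty)$, then $n(\tau)/n_*\to\Phi^{-1}(\gamma)$ for every fixed $\tau\in(0,1)$.*

*(c) If $\tau_k\to0$ and $\log(1/\tau_k)=o(k)$, then $n(\tau_k)\sim\varepsilon|\Omega|/4$ along a set of wavenumbers of density one.*

*Proof of (a) and (b).* By the classical lattice point estimate for ellipses [15], the number of eigenvalues of $H$ below $\mu^2$ is
$$\frac{|\Omega|}{4\pi}\mu^2-\frac{|\partial\Omega|}{4\pi}\mu+O(\mu^{2/3}).$$
So a bounded interval $I$ contains $n_*|I|/\pi+O(k^{2/3})$ of the points $x_j$. The Diophantine condition separates these points by at least $k^{-C}$. Thus Assumption 2.6 holds with $\Xi$ equal to the set of all zeros, and Proposition 2.9 applies whenever $D_0=o(k)$.

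The same two facts show that all the terms in Lemma 2.4 except the largest sum to $o(k)$. Hence $D=D_0+o(k)$, and Theorems 2.3 and 2.8 give (a). In case (b), they give $\rho_n\to1$ if $\Phi(t)<\gamma$, and $\rho_n\to0$ if $\Phi(t)>\gamma$. ∎

*Proof of (c).* The upper bound is (3.1). For the lower bound, fix a small $\eta>0$. We show that $\rho_n\ge\tau_\eta>0$ for $n\le(1-7\eta)n_*$, outside a set of wavenumbers of upper density $O(\eta)$. Letting $\eta\to0$ then proves (c).

*Step 1: most spectral windows are well filled.* Let $s_j$ be the eigenvalues of $H$ multiplied by $|\Omega|/4\pi$, so that their mean spacing is $1$. Eskin, Margulis and Mozes [8] proved that their pair correlation is Poisson: for every bounded interval $I$,
$$Y^{-1}\#\{j\ne l:s_j,s_l\le Y,\ s_j-s_l\in I\}\to|I|\qquad(Y\to\infty).$$
When averaged over $s$, the number of $s_j$ in $[s,s+L)$ therefore has limiting mean $L$ and variance $L$.

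Call this window *good* if it contains at least $(1-\eta)L$ points $s_j$ that are at distance at least $c$ from each other and from its endpoints. The other values of $s$ have upper density at most
$$\beta=\frac1{\eta^2L}+2c(L+1).$$
We can make $\beta$ arbitrarily small by choosing first the integer $L$ and then $c$.

*Step 2: a sampling set.* Take a reference wavenumber $K$, with $n_*$ evaluated at $K$. Use the variables
$$x=\frac\pi{n_*}\Big(s-\frac{|\Omega|K^2}{4\pi}\Big),\qquad\vartheta=\frac{n_*}\pi\arctan x\in\mathbb R/n_*\mathbb Z.$$
Let $M=\eta^{-3}$. By Markov's inequality, outside a set of $K$ of upper density $O(\sqrt\beta)$, the bad values of $s$ fill at most a fraction $\sqrt\beta$ of the range $|x|\le M$. For such $K$, averaging over the offset gives a tiling of this range by windows, up to two end pieces, in which the bad windows occupy at most the same fraction.

Form a set $\mathcal N$ on the circle from the separated eigenvalues of the good windows and from auxiliary points. We put $L$ equally spaced auxiliary points in each bad window, and auxiliary points of unit $\vartheta$-spacing on the untiled arc. On the tiled range, $(1+M^2)^{-1}\le d\vartheta/ds\le1$. So $\mathcal N$ is separated uniformly in $K$, and every arc of length $l$ contains at least $(1-\eta)l-CL$ of its points.

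The number $J$ of auxiliary points satisfies
$$J\le\frac{2n_*}\pi\big(M\sqrt\beta+M^{-1}\big)+O(L).$$
We choose $\beta\le\eta^2$ so small that $J\le\eta^3n_*$ for large $K$.

*Step 3: removing the auxiliary points.* Let $m=\lfloor\eta n_*\rfloor$. Consider the polynomials of degree less than $m$ in $(x+i)/(x-i)$ that vanish at the auxiliary points. Let $(g_l)$ be an orthonormal basis of this space for normalized arc length.

The function $\sum|g_l|^2$ is at most $m$ and has mean at least $m-J$. It is therefore at least $m/2$ outside a fraction $O(\eta^2)$ of the circle. At any point $x'$ where this holds, the function
$$g=\frac{\sum_l\overline{g_l(x')}\,g_l}{\sum_l|g_l(x')|^2}$$
satisfies $g(x')=1$ and $|g|\le\sqrt2$, and it vanishes at the auxiliary points. Among the wavenumbers $k$ with $x'=(k^2-K^2)/(\sigma K)\in[-\eta,\eta]$, all but a fraction $O(\eta)$ admit such a function.

*Step 4: a sampling inequality.* For such a $k$, let $p$ have degree $n\le(1-6\eta)n_*$ and $p(0)=1$. Put
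$$f(x)=g(x)\,p\Big(\frac{x-x'}{x-x'-ik/K}\Big).$$
The poles of $f$ are at $i$ and $x'+ik/K$. On the circle, the Blaschke product with these poles as zeros has $\vartheta$-derivative of modulus at most
$$\frac{2\pi}{n_*}\big(m+(1+3\eta)n\big)\le2\pi(1-2\eta).$$
Regard $f$ as a function of $\vartheta$. The maximum principle gives, for bounded $y$,
$$|f(\vartheta+iy)|\le\|f\|_\infty\exp\big((2\pi(1-2\eta)+o(1))\,y_+\big).$$

We claim that $\|f\|_\infty\le C_\eta\max_{\mathcal N}|f|$ for large $K$. We use Beurling's weak-limit argument [3]. If the claim fails, normalize $\|f\|_\infty=1$, translate a maximum point to $0$, and pass to a limit. We obtain an entire function of modulus $1$ at $0$, bounded by $e^{2\pi(1-2\eta)y_+}$, with at least $2(1-\eta)r-C$ zeros in $[-r,r]$. Jensen's formula gives
$$2(1-\eta)r-O(\log r)\le2(1-2\eta)r,$$
which is false for large $r$.

Since $f(x')=1$, the claim yields $1\le\sqrt2\,C_\eta\max_j|p(\lambda_j)|$, with the maximum taken over finitely many eigenvalues of $B$ at wavenumber $k$. For a normal matrix, the worst-case GMRES residual equals $\min_p\max_j|p(\lambda_j)|$ [12, 14]. Restricting $B$ to the corresponding eigenvectors gives $\rho_n\ge1/(\sqrt2\,C_\eta)$. Averaging over $K$ gives the stated density. ∎

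**Interpretation.** Part (b) describes an abrupt end to the plateau. If $k^2$ is at distance $\varepsilon e^{-\gamma n_*}$ from the spectrum, the worst-case residual stays near $1$ until iteration $n_*\Phi^{-1}(\gamma)$. It then falls below any fixed tolerance within $o(k)$ iterations.

**Remark 4.2 (The square).** Some separation hypothesis is necessary. For the unit square used in [4], the distinct eigenvalues have density zero, by Landau's theorem on sums of two squares. Hence $k\min|x_j|\to\infty$ for most $k$. Chebyshev polynomials on a circular arc then give $n(\tau)=O(1+1/\min|x_j|)=o(k)$ for fixed $\tau$.

## 5 Sharpness: a scattering problem with quasi-resonances

### Description of the cavity

Let $\alpha>1$ and $0<a<1$. Consider the sector
$$\mathcal S=\{0<r<1,\ 0<\vartheta<\pi/\alpha\}.$$
Draw the line through the two points of its straight sides at radius $a$. Let $P$ be the closed half-plane bounded by this line that does not contain the apex. The obstacle is
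$$\mathcal O=([-2,2]^2\cap P)\setminus\mathcal S,$$
and $\mathcal E=\mathbb R^2\setminus\mathcal O$. The cavity $\mathcal S\cap P$ opens to the exterior through a chord.

In the sector, the modulus $L=|y\wedge\xi|$ of the angular momentum is conserved. Rays with $L>a$ stay in $r>a$ and are trapped. Periodicity requires $\alpha\arccos(L)/\pi\in\mathbb Q$, which defines a null set.

For the other values of $L$, the points where a ray in the closed sector comes nearest to the apex are dense on the arc $r=L$. If $L<a$, part of this arc lies outside $P$. The ray therefore leaves the convex hull of $\mathcal O$ and escapes. Rays entering from outside have $L\le a$.

Thus Assumption 3.1 holds, and $\mathcal K=\{y\in\mathcal S,\ L>a\}$ up to a null set. Integration gives
$$|\mathcal K|=\frac{4\pi}\alpha\int_a^1\sqrt{1-L^2}\,dL,\qquad n_*=\frac\varepsilon{4\alpha}\Big(\arccos a-a\sqrt{1-a^2}\Big).$$

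### Convergence of GMRES

Let $j_{\nu,l}$ be the $l$th positive zero of the Bessel function $J_\nu$.

**Theorem 5.1.** *For almost every $\alpha>1$ and every $a\in(0,1)$, the following hold.*

*(a) If $k\to\infty$ outside the set $\mathcal X$ of Theorem 3.2, and $n/n_*\to t<\infty$, then*
$$\log\rho_n=-n_*\Phi(t)+o(k).$$
*After the deflation of Theorem 3.2(c), this holds without an exceptional set.*

*(b) Let $k=j_{\alpha m,l}\to\infty$, with $m,l\in\mathbb N$ and $\alpha m/k$ in a compact subset of $(a,1)$. Then there is $c>0$ such that, without deflation, $\rho_n\to1$ for $n\le(1+c)n_*$.*

*Proof.* We verify Assumption 2.6 with $\theta=|\mathcal K|$. Fix $a<a'<a''<1$, and consider the numbers
$$\tilde x_{m,l}=\frac{j_{\alpha m,l}^2-k^2}\varepsilon,\qquad a'k\le\alpha m\le a''k,$$
that lie in a fixed bounded interval.

*Step 1: density.* For $\nu\in[a'k,a''k]$ and $\mu=k+O(1)$, Debye's expansion [25] shows that the number of zeros of $J_\nu$ in $(0,\mu]$ is
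$$\Big\lfloor\Psi(\nu,\mu)+\tfrac14+O(1/k)\Big\rfloor,\qquad\pi\Psi=\sqrt{\mu^2-\nu^2}-\nu\arccos(\nu/\mu).$$
We have $\partial_\nu^2\Psi\asymp1/k$ and $\pi\partial_\mu\Psi=\sqrt{1-\nu^2/\mu^2}$.

Van der Corput's estimate [15] states that $\sum\lfloor f(m)\rfloor=\sum(f(m)-\frac12)+O(k^{2/3})$ when $f''\asymp1/k$ on an interval of length $O(k)$. Apply it to $\Psi(\alpha m,\mu)+\frac14\pm C/k$. The number of $\tilde x_{m,l}$ in a bounded interval $I$ is then
$$\frac{|I|}\pi\cdot\frac\varepsilon{2\alpha}\int_{a'}^{a''}\sqrt{1-L^2}\,dL+O(k^{2/3}).\tag{5.1}$$

*Step 2: separation.* Watson's formula for the derivative of a zero [25, §15.6] can be written as
$$\nu\,\partial_\nu\log j_{\nu,l}=g(\nu,j_{\nu,l}),\qquad g(\nu,j)=\int_0^\infty K_0\Big(2j\sinh\frac s{2\nu}\Big)e^{-s}\,ds,$$
where $K_0$ is the modified Bessel function. We have $K_0'=-K_1<0$ and $uK_1(u)\le1$. Hence $|j\partial_jg|\le1$. The integrand of $\partial_\nu g$ is positive, and restricting it to $1\le s\le2$ gives $\partial_\nu g\ge c/Y$ when $\nu\asymp j\asymp Y$.

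Let $\alpha$ range over a compact interval. Take integers $m>m'$ comparable to $Y$, and $l,l'=O(Y)$. The function $f(\alpha)=\log(j_{\alpha m,l}/j_{\alpha m',l'})$ satisfies
$$\alpha f'\ge c/Y-|f|.$$
So $f$ crosses the band $|f|\le c/(2Y)$ at most once, with slope at least $c'/Y$. The set where $|f|\le Y^{-7}$ thus has measure $O(Y^{-6})$.

There are $O(Y^4)$ pairs of indices. We apply the Borel–Cantelli lemma over dyadic $Y$, for countably many choices of the implied constants. For $m=m'$, distinct zeros are more than $\pi$ apart. We conclude that, for almost every $\alpha$, the $\tilde x_{m,l}$ are at least $k^{-7}$ apart when $k$ is large.

*Step 3: from quasi-modes to eigenvalues.* We use a maximum principle argument in the manner of [10, 24]. Let $\nu=\alpha m$. Multiply the sector mode $J_\nu(j_{\nu,l}r)\sin\nu\vartheta$ by a smooth radial cutoff that rises from $0$ to $1$ within a compact subinterval of $(a,a')$, and extend it by zero.

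By Debye's expansion, the mode and its gradient are exponentially small where the cutoff differs from $1$. The resulting function $u$ lies in the domain of $X$, and with $\tilde x=\tilde x_{m,l}$,
$$\|(X-\tilde x)u\|\le e^{-ck}\|u\|.$$

Let $\delta=e^{-ck/2}$, and suppose that $F$ has no zero within $2\delta$ of $\tilde x$. We have $F(i)=1$ and $|F|\le e^{Ck}$ on fixed discs, so these discs contain $O(k)$ zeros. Divide $F$ by the Blaschke product of its zeros in a large disc and apply Harnack's inequality. For $|z-\tilde x|\le\delta$, this gives
$$\log|F(z)|\ge-Ck\log(1/\delta)\ge-C'k^2.$$
By Lemma 2.2, $\log\|R(z)\|\le Ck^2$ there.

Consider the domain $\{|z-\tilde x|<\delta,\ \operatorname{Im}z<\delta k^{-2}\}$. On its straight side, $\|R\|\le k^2/\delta$. Its curved side has harmonic measure $O(k^{-2})$ at $\tilde x$. Since $\log\|R\|$ is subharmonic,
$$ck\le\log\|R(\tilde x)\|\le ck/2+2\log k+C.$$
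This is false for large $k$. So $F$ has a zero within $2\delta$ of each $\tilde x_{m,l}$.

*Step 4: conclusion.* By Step 2 these zeros are distinct and at least $k^{-8}$ apart. They satisfy the count (5.1). Letting $a'\downarrow a$, $a''\uparrow1$ and the bounded interval grow, all slowly with $k$, gives Assumption 2.6 with $\theta=|\mathcal K|$.

Part (a) now follows from Theorems 2.8 and 3.2. Deflation removes only $o(k)$ zeros, so Assumption 2.6 also holds for the deflated operator.

In case (b), one of the $\tilde x_{m,l}$ equals $0$. Step 3 gives $D_0\ge c_1k$ for some $c_1>0$. Choose $t>1$ with $n_*\Phi(t)\le c_1k/2$, and apply Theorem 2.8. ∎

**Interpretation.** In this example the threshold is determined by the trapped volume, which is smaller than the phase-space volume of the cavity. At the quasi-resonances of part (b), the worst-case count is at least $(1+c)n_*$ for any fixed tolerance. After deflation it is at most $(1+o(1))n_*$. For this geometry and with exact invariant subspaces, this establishes the kind of peak removal observed numerically in [4].

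## 6 Conclusion

For the CSL with a shift proportional to $k$, and under Assumption 3.1, the GMRES residual is bounded on the scale $k^{d-1}$ in terms of two numbers.

- The trapped volume fixes the threshold $n_*$ and the curve $n_*\Phi(n/n_*)$ that follows it.
- The product of the small eigenvalues fixes the additional delay in the bound. This delay is negligible at most wavenumbers, and deflating $o(k^{d-1})$ vectors removes it at the others.

The bound is attained for closed and open cavities, so neither the constant nor the curve can be improved in general.

Equality has been proved only for the two planar families of Sections 4 and 5, and it concerns worst-case right-hand sides. For the open cavities at typical wavenumbers it holds on the exponential scale, which does not determine the count at a fixed tolerance. The error terms come without rates. Natural next questions concern the true growth when $|\mathcal K|=0$, approximate deflation vectors, Neumann conditions, shifts of order $k^2$, and inexact inversion of the preconditioner.
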